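# Sharp Penalty Thresholds for Uniqueness in the Strong Product Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong product model learns one network on the rows of a data matrix and two on its columns. Its penalized maximum likelihood estimate has been stated to be unique for every penalty weight $\rho>0$. We show that this is false, even with positive probability, and prove a replacement. For any $d_1\times d_2$ dataset, the objective is geodesically convex exactly when $\rho\ge(2d_1+d_2)/8$, and the estimate is then unique. For square matrices, weights of this order are necessary even for almost sure uniqueness. We also introduce a penalty that couples the two summands of the model. It gives uniqueness for all data and all positive weights if and only if its coefficient is at least $1/8$, whatever the dimensions.

## 1 INTRODUCTION

A matrix of gene expression measurements carries information about several networks. Cells influence one another, genes interact inside a cell, and some genes act across cells. The strong product model of Andrew et al. (2025) gives each of these networks its own parameter, and fits all three to one matrix by penalized maximum likelihood.

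The fitted networks are meant to be interpreted, so the data ought to determine them. If two different fits are both optimal, an edge may reflect only the starting point of an algorithm. The main theorem of Andrew et al. (2025) states that this never happens.

In this paper, we show that it does happen, and we find how much regularization prevents it. The cause is the feature that makes the model useful: its precision matrix is a sum of two terms, and the log determinant rewards moving them apart.

## 2 BACKGROUND

Uniqueness is well understood for the older multi-axis models. The Kronecker sum is linear in its factors, so its negative log-likelihood is convex (Kalaitzis et al., 2013). The Kronecker product leads to a *geodesically convex* ('g-convex') problem (Wiesel, 2012), and the sample sizes at which its estimate exists and is unique are known (Drton et al., 2021; Derksen & Makam, 2021). Shi and Mishne (2025) study Laplacian versions of the Kronecker and strong products. For the former, they prove existence, and uniqueness of each factor when the other is fixed.

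Theorem 1 of Andrew et al. (2025) is the only joint uniqueness statement that we know of for the strong product. It uses the penalty $\|\log\Gamma\|_F^2$ of Deng and Tsui (2013), within the g-convex framework of Duembgen and Tyler (2016). The proof rests on property 5 in their Section 4.4, that $-\log|M+N|$ is g-convex. However, the known result has the opposite sign: it is $+\log|M+N|$ that is g-convex (Wiesel, 2012; Sra & Hosseini, 2015). The penalty therefore has to overcome a g-concave term.

One might still expect ties to have probability zero, as they do in many nonconvex problems (Cox, 2020). We will see that this fails too.

## 3 OUR CONTRIBUTIONS

We compute the curvature of the objective (Section 4.3) and use it to find exactly when the problem is g-convex (Section 4.4). We then construct datasets with several optimal fits (Section 4.5). The smallest is the $2\times2$ identity matrix with $\rho<1/4$. Our main theorem (Section 4.6) combines the two directions, and Table 1 summarizes it. The positive results allow any number of samples, and the negative results need only one.

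| Estimator | Unique for all data | Not unique |
|---|---|---|
| Original, $d\times d$, $d\ge2$ | $\rho\ge 3d/8$ | for some data if $\rho<d/8$; on an open set if $\rho\le c_0d$ and $d\ge d_0$ |
| Original, $d_1\times d_2$ | $\rho\ge(2d_1+d_2)/8$ | for some data if $\rho<(2d_1+d_2)/40$ and $2\le d_1\le d_2$ |
| Balanced weights, any shape | $\rho_C\ge d_1/4$ | for some data if $\rho_C<d_1/4$ |
| Coupling penalty, any shape | for all weights if $\tau\ge1/8$ | for some data and weights if $\tau<1/8$ |

Table 1: Thresholds for uniqueness, in the notation of Section 4.2. Here $c_0>0$ and $d_0$ are absolute constants.

## 4 METHODOLOGY

We first fix notation and state the optimization problem. We then study its convexity, give the counterexamples, and finish with the main theorem. One longer proof is deferred to the supplementary material.

### 4.1 Notation

We write $|M|$ for the determinant, $\|M\|$ for the Frobenius norm, and $x_+=\max(x,0)$. A *scalar* matrix is a multiple of $I$. Geodesics of positive definite matrices have the form $Ge^{tH}G^T$, with $G$ invertible and $H$ symmetric, and have speed $\|H\|$. Tuples of matrices carry the product geometry. A function is g-convex if it is convex along every geodesic.

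For positive definite $M,N$, let $e^{u_\alpha}$ be the eigenvalues of $N^{-1}M$, and put
$$\Phi_f(M,N)=\sum_\alpha f(u_\alpha).$$
The choice $f(u)=u^2$ gives the squared geodesic distance $\operatorname{dist}(M,N)^2$. We will also use
$$\phi(u)=\log(1+e^u),\qquad \gamma(\Delta)=\tfrac\Delta2\coth\tfrac\Delta2,\qquad\gamma(0)=1.$$
Note that $0<\phi''\le\phi''(0)=\frac14$ and $\gamma\ge1$. Finally, $f'[u,v]=(f'(u)-f'(v))/(u-v)$, with $f'[u,u]=f''(u)$.

### 4.2 The Penalized Problem

The model has precision matrix
$$\Omega=A\otimes B+I\otimes C.$$
Here $A$ is $d_1\times d_1$, $B$ and $C$ are $d_2\times d_2$, and each ranges over all positive definite matrices. They are the parameters $\Psi_1,\Theta,\Psi_{2,w}$ of Andrew et al. (2025). Let $S\succeq0$ be the second moment matrix of the vectorized samples. For one sample $X$,
$$\operatorname{tr}[S\Omega]=\operatorname{tr}[AXBX^T]+\operatorname{tr}[XCX^T].$$
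Given weights $\rho_A,\rho_B,\rho_C>0$ and a coefficient $\tau\ge0$, we minimize
$$F=-\log|\Omega|+\operatorname{tr}[S\Omega]+R+\tau\operatorname{dist}(A\otimes B,\,I\otimes C)^2,\tag{1}$$
$$R=\rho_A\|\log A\|^2+\rho_B\|\log B\|^2+\rho_C\|\log C\|^2 .$$

The *original* estimator has $\tau=0$ and all weights equal to $\rho$. This normalization matches the gradients of Andrew et al. (2025). Keeping the factor $\frac12$ in the log-likelihood would halve every threshold.

The last term of (1) is our *coupling penalty*. It depends only on the eigenvalues of $A$ and $C^{-1}B$, which are already needed for the likelihood. We set
$$\kappa=(1-8\tau)_+,\qquad W=\frac{d_2}{\rho_A}+\frac{d_1}{\rho_B}+\frac{d_1}{\rho_C}.$$
We call the weights *balanced* if $d_2/\rho_A+d_1/\rho_B=d_1/\rho_C$. Rescaling either summand of $\Omega$ away from $I$ then costs the same.

**Lemma 1.** *$F$ has a minimizer. If $X_k\to X$, any sequence of minimizers for the data $X_k$ has a subsequence converging to a minimizer for $X$.*

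*Proof.* Let $r^2=\|\log A\|^2+\|\log B\|^2+\|\log C\|^2$. The eigenvalues of $\Omega$ are at most $2e^{\sqrt3r}$, so for all data
$$F\ge\min(\rho_A,\rho_B,\rho_C)\,r^2-d_1d_2(\log2+\sqrt3\,r).\tag{2}$$
Closed sets with bounded $r$ are compact, and $F$ is jointly continuous in the parameters and the data. Comparing with $F(I,I,I)$ gives both claims. □

### 4.3 Derivation of the Hessian

We need a two-matrix, geodesic version of the classical formula for the Hessian of a spectral function (see Lewis & Sendov, 2001).

**Lemma 2.** *Let $f$ be real analytic, let $U=\operatorname{diag}(u_\alpha)$, and consider geodesics*
$$M_t=Qe^{U/2}e^{tH}e^{U/2}Q^T,\qquad N_t=Qe^{tK}Q^T.$$
*With $\Delta_{\alpha\beta}=u_\alpha-u_\beta$, we have*
$$\frac{d^2}{dt^2}\Big|_{t=0}\Phi_f(M_t,N_t)=\sum_{\alpha,\beta}f'[u_\alpha,u_\beta]\,\gamma(\Delta_{\alpha\beta})\,q_{\alpha\beta},\tag{3}$$
$$q_{\alpha\beta}=H_{\alpha\beta}^2+K_{\alpha\beta}^2-\frac{2H_{\alpha\beta}K_{\alpha\beta}}{\cosh(\Delta_{\alpha\beta}/2)}\ \ge 0.$$
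*When $f=\phi$, the $(\alpha,\beta)$ term of (3) is at most $\frac12(H_{\alpha\beta}^2+K_{\alpha\beta}^2)$.*

*Proof.* We may take $Q=I$. Both sides of (3) are continuous in $U$, so we may also assume that the numbers $e_\alpha=e^{u_\alpha}$ are distinct. Let $\lambda=e^{u_\alpha(t)}$ be the root of $|M_t-\lambda N_t|$ near $e_\alpha$. Taking the Schur complement onto the entry $(\alpha,\alpha)$ gives
$$e_\alpha(e^{tH})_{\alpha\alpha}-\lambda(e^{tK})_{\alpha\alpha}=t^2\sum_{\beta\ne\alpha}\frac{e_\alpha(\sqrt{e_\beta}H_{\alpha\beta}-\sqrt{e_\alpha}K_{\alpha\beta})^2}{e_\beta-e_\alpha}+O(t^3).$$
Now $\log(e^{tH})_{\alpha\alpha}=tH_{\alpha\alpha}+\frac{t^2}2\sum_{\beta\ne\alpha}H_{\alpha\beta}^2+O(t^3)$, and likewise for $K$. Hence $u_\alpha'(0)=H_{\alpha\alpha}-K_{\alpha\alpha}$ and
$$u_\alpha''(0)=\sum_{\beta\ne\alpha}\left[H_{\alpha\beta}^2-K_{\alpha\beta}^2+\frac{2(\sqrt{e_\beta}H_{\alpha\beta}-\sqrt{e_\alpha}K_{\alpha\beta})^2}{e_\alpha-e_\beta}\right]=\sum_{\beta\ne\alpha}q_{\alpha\beta}\coth\frac{\Delta_{\alpha\beta}}2 .$$
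Substituting into $\sum_\alpha[f''(u_\alpha)u_\alpha'^2+f'(u_\alpha)u_\alpha'']$ and symmetrizing gives (3).

For the last claim, put $\chi=\cosh\frac{u-v}2$. Then
$$\phi'[u,v]\,\gamma(u-v)=\frac{\chi}{2\left(\chi+\cosh\frac{u+v}2\right)}\le\frac{\chi}{2(\chi+1)},\tag{4}$$
while $q_{\alpha\beta}\le(1+1/\chi)(H_{\alpha\beta}^2+K_{\alpha\beta}^2)$. □

By simultaneous diagonalization, every pair of geodesics has the form in Lemma 2. So $\Phi_f$ is jointly g-convex whenever $f$ is convex. In particular, $\frac18\operatorname{dist}(M,N)^2-\log|M+N|$ is jointly g-convex. This is a matrix version of the logistic curvature bound of Böhning and Lindsay (1988). The same constant appears in Sra's (2016) comparison of the S-divergence with $\operatorname{dist}^2$.

### 4.4 Geodesic Convexity

The relevant condition on the penalties is
$$\kappa W\le8\qquad\text{and}\qquad\kappa d_1\le4\min(\rho_B,\rho_C).\tag{5}$$
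For equal weights it reduces to $\rho\ge\kappa(2d_1+d_2)/8$, and for balanced weights to $\rho_C\ge\kappa d_1/4$. In both cases the first inequality implies the second.

**Proposition 1.** *Fix any dataset.*

1. *If (5) holds, then $F$ is g-convex.*
2. *If $F$ is g-convex, the first inequality in (5) holds. So does the second when $\tau=0$ and $d_2\ge2$.*
3. *For equal weights satisfying (5), the infimum of $F''$ over unit speed geodesics is exactly $\mu=2\rho-\kappa(2d_1+d_2)/4$.*

*Proof.* With $f(u)=\tau u^2-\phi(u)$, we have
$$F=-d_1\log|C|+\operatorname{tr}[S\Omega]+\Phi_f(A\otimes B,I\otimes C)+R.$$
Along a geodesic, the first term is affine and the second is a nonnegative combination of exponentials. The function $f+\kappa\phi$ is convex, since $1-\kappa\le8\tau$. Lemma 2 therefore gives
$$F''\ge R''-\kappa\,\Phi_\phi''.$$

Following Andrew et al. (2025), diagonalize $A$ by an orthogonal matrix $V$, and diagonalize $B$ and $C$ by a common congruence $P$. Any geodesic can then be written as
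$$A_t=Ve^{a/2}e^{tH^A}e^{a/2}V^T,\qquad B_t=Pe^{v/2}e^{tH^B}e^{v/2}P^T,\qquad C_t=Pe^{tH^C}P^T,$$
where $a$ and $v$ are diagonal. Lemma 2 applies with $Q=V\otimes P$, $u_{ij}=a_i+v_j$, $H=H^A\otimes I+I\otimes H^B$ and $K=I\otimes H^C$.

The entries of $H$ and $K$ at $((i,j),(i',j'))$ vanish unless $i=i'$ or $j=j'$. We use $\phi''\le\frac14$ when $j=j'$, and the last claim of Lemma 2 otherwise:
$$\Phi_\phi''\le\frac14\sum_{i,j}(H^A_{ii}+H^B_{jj}-H^C_{jj})^2+\frac{d_2}4\sum_{i\ne i'}\gamma(a_i-a_{i'})(H^A_{ii'})^2+\frac{d_1}2\sum_{j\ne j'}\left[(H^B_{jj'})^2+(H^C_{jj'})^2\right].$$
By Cauchy–Schwarz, the first term is at most
$$\frac W4\Big(\rho_A\sum_i(H^A_{ii})^2+\rho_B\sum_j(H^B_{jj})^2+\rho_C\sum_j(H^C_{jj})^2\Big).$$
Next, apply (3) to each factor in its own eigenbasis, with the function $u^2$ and $N_t=I$. This gives
$$R''\ge2\rho_A\sum_{i,i'}\gamma(a_i-a_{i'})(H^A_{ii'})^2+2\rho_B\|H^B\|^2+2\rho_C\|H^C\|^2.$$
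The first inequality in (5) controls the diagonal entries. It also implies $\kappa d_2/4\le2\rho_A$, which controls the remaining entries of $H^A$. The second inequality controls the remaining entries of $H^B$ and $H^C$. This proves part 1. For equal weights, each of $\rho W/4$, $d_2/4$ and $d_1/2$ is at most $(2d_1+d_2)/4$. Since $\gamma\ge1$ and $\mu\ge0$, we obtain $F''\ge\mu$ at unit speed.

For the converse, take the geodesic $(e^{tx}I,\epsilon e^{ty}I,\epsilon e^{tz}I)$. At $t=0$,
$$F''=d_1d_2f''(0)(x+y-z)^2+2(\rho_Ad_1x^2+\rho_Bd_2y^2+\rho_Cd_2z^2)+O(\epsilon).$$
If $\kappa>0$, then $f''(0)=-\kappa/4$. Choosing $(x,y,z)=(d_2/\rho_A,\,d_1/\rho_B,\,-d_1/\rho_C)$ and letting $\epsilon\to0$ gives $d_1d_2W(2-\kappa W/4)$, so $\kappa W\le8$ is necessary. For equal weights the squared speed is $d_1d_2W/\rho$, and the ratio is $\mu$. If $\kappa=0$, the choice $(1,-1,0)$ gives the ratio $2\rho$. This proves part 3.

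Finally, let $\tau=0$ and $d_2\ge2$. Start from $A=I$, $B=\epsilon I$ and $C=\epsilon\operatorname{diag}(e^s,e^{-s},1,\dots,1)$. Move only $B$, with $H^B_{12}=H^B_{21}=1$ and all other entries zero. By (3) and (4),
$$F''=4\rho_B-\frac{d_1\cosh s}{\cosh s+1}+O(\epsilon).$$
Letting $\epsilon\to0$ and then $s\to\infty$ shows that $4\rho_B\ge d_1$ is necessary. The same argument works with $B$ and $C$ exchanged. □

### 4.5 Non-Uniqueness

A nonconvex function can still have a single minimizer, so counterexamples need a further argument. Throughout this section there is one sample $X$. For orthogonal $U,V$, the objective is unchanged by
$$(X,A,B,C)\mapsto(UXV^T,\,UAU^T,\,VBV^T,\,VCV^T).\tag{6}$$
Thus a unique minimizer is fixed by every pair $(U,V)$ that fixes $X$. This is a standard way to detect ties; Vuong et al. (2026) use it for matrix barycenters.

We record two calculations for equal weights. Let $X$ be diagonal with entries $\sigma_i$, and let $A,B,C$ be diagonal with entries $e^{a_i},e^{b_j},e^{c_j}$. Put $u_{ij}=a_i+b_j-c_j$ and $w_{ij}=\phi'(u_{ij})\in(0,1)$. When $\tau=0$, stationarity gives
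$$2\rho a_i=\sum_jw_{ij}-\sigma_i^2e^{a_i+b_i},\quad2\rho b_j=\sum_iw_{ij}-\sigma_j^2e^{a_j+b_j},\quad2\rho c_j=\sum_i(1-w_{ij})-\sigma_j^2e^{c_j}.\tag{7}$$
The $\sigma$ terms are absent for indices beyond $\min(d_1,d_2)$.

Next, let $\xi=(1,-1,0,\dots)$. The curve $(a+t\xi,\,b-t\xi,\,c)$ leaves the trace term constant. Along it, with $f(u)=\tau u^2-\phi(u)$ as before,
$$F''=8\rho+\sum_{i,j}f''(u_{ij})(\xi_i-\xi_j)^2.\tag{8}$$

**Proposition 2.** *In each of the following cases, $F$ has more than one minimizer for some $X$.*

1. *The weights are balanced and $\rho_C<\kappa d_1/4$.*
2. *The weights are equal, $d_1=d_2=d\ge2$ and $\rho<\kappa d/8$.*
3. *The weights are equal, $\tau=0$, $2\le d_1\le d_2$ and $\rho<(2d_1+d_2)/40$.*

*Proof.* *Case 1.* Take $X=0$. A unique minimizer would be a scalar triple $(e^aI,e^bI,e^cI)$. Minimizing $F/(d_1d_2)$ over $a$ and $b$ with $a+b=x$ leaves
$$-\log(e^x+e^c)+\tau(x-c)^2+\frac{x^2}{d_2/\rho_A+d_1/\rho_B}+\frac{\rho_Cc^2}{d_1}.\tag{9}$$
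For balanced weights this is symmetric in $x$ and $c$, so uniqueness forces $x=c$. There the second derivative in the direction $(1,-1)$ is $4\rho_C/d_1-\kappa<0$, a contradiction.

*Case 2.* Take $X=\sqrt{d/2}\,I$. It is fixed by every pair $(U,U)$, so a unique minimizer would again be scalar. For $\Omega=\omega I$, the first two terms of (1) equal $d^2(\omega/2-\log\omega)$, which is least at $\omega=2$. Hence $(I,I,I)$ is the only minimizer among scalar triples. At this point (8) equals $8\rho-\kappa d<0$.

*Case 3.* Suppose that the minimizer is always unique. Fix $2\le r\le d_1$, and let $X$ have $\sigma I_r$ in its top left corner and zeros elsewhere. By (6), each factor of the minimizer is diagonal, and is constant on the first $r$ indices and on the rest. By Lemma 1, it depends continuously on $\sigma\ge0$.

At $\sigma=0$ it is scalar, and (7) gives $x=a+b>0$ and $c>0$. If $c>x$, exchanging them would lower (9). So all $u_{ij}\ge0$ at $\sigma=0$.

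Now let $\sigma\to\infty$, and put $m=\sigma^2e^{a_1+b_1}$. By (7), $m\ge\sigma^2e^{-m/\rho}$, so $m\to\infty$ and $a_1\to-\infty$. Also
$$2\rho u_{11}=O(1)-m(2-e^{-u_{11}}),$$
which forces $u_{11}<0$ for large $\sigma$. For $j>r$, both $b_j$ and $c_j$ stay bounded, so eventually $u_{1j}<0$ as well.

Taking $r=d_1$, we find a value of $\sigma$ with $u_{11}=0$. There, nonnegativity of (8) gives $d_1\le8\rho$. If $d_2>2$, taking $r=2$ gives a value with $u_{1d_2}=0$, and there (8) gives $d_2-2\le16\rho$. Since $2\le d_1$, we conclude in either case that $2d_1+d_2\le40\rho$, a contradiction. □

No other finite, nonnegative, orthogonally invariant penalty can give a unique minimizer at every weight. For $X=I_2$, the curve in Case 2 takes the negative log-likelihood $2\log\cosh t$ below its minimum over scalar triples. At a small enough weight, no scalar triple is therefore optimal. This covers the penalty $\rho\|\Gamma\|_F^2$ that is printed, without the logarithm, in the statement of Theorem 1 of Andrew et al. (2025).

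The examples above have repeated singular values or are zero, so random data would avoid them. The next result has no such restriction.

**Proposition 3.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. For every $d\ge d_0$ and $0<\rho\le c_0d$, there is a nonempty open set of $d\times d$ matrices $X$ for which the original objective has two minimizers with different precision matrices $\Omega$.*

The proof is in the supplementary material. Every matrix is fixed by flipping the signs of a matched pair of singular vectors, so a unique fit must be diagonal in the singular bases. We construct data for which a non-commuting pair $B,C$ beats every diagonal fit.

### 4.6 Existence and Uniqueness

**Theorem 1.** *The objective (1) has a minimizer for all data, all positive weights and all $\tau\ge0$. Moreover:*

1. *Under (5), for all data and any number of samples, the minimizer is unique and is the only stationary point. This includes the original estimator whenever $\rho\ge(2d_1+d_2)/8$.*
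2. *For balanced weights and any shape, the minimizer is unique for all data if and only if $\rho_C\ge(1-8\tau)_+\,d_1/4$.*
3. *For any shape, the minimizer is unique for all data and all positive weights if and only if $\tau\ge1/8$. When $d_1=d_2\ge2$, this remains true if only equal weights are considered.*
4. *For $2\le d_1\le d_2$, the threshold in part 1 for the original estimator cannot be lowered by more than a factor of $5$. For $d_1=d_2=d\ge d_0$ and $\rho\le c_0d$, that estimator is non-unique with positive probability for one sample from any nonsingular Gaussian distribution.*

*Proof.* Existence is Lemma 1. Under (5), $F$ is g-convex, so every stationary point is a minimizer. If there were two, $F$ would be constant on the geodesic segment between them. Being real analytic, it would be constant on the whole geodesic, which contradicts (2).

Part 2 follows from part 1 and Case 1 of Proposition 2. For part 3, condition (5) always holds when $\kappa=0$. When $\kappa>0$, Cases 1 and 2 apply to small enough weights. Part 4 follows from Case 3 and Proposition 3. □

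## 5 PRACTICAL CONSEQUENCES

Andrew et al. (2025) use $\rho=10^6$ for their $72\times256$ video dataset. The threshold is $50$, or $73$ after transposing, so that fit is unique. They use $\rho=0.1$ for their $500\times500$ synthetic data and their $288\times167$ expression data, where the thresholds are $187.5$ and about $93$.

For square matrices, weights this small cause a second problem, and it affects every dataset of ordinary scale.

**Proposition 4.** *For every $d\times d$ matrix $X$, every minimizer of the original objective satisfies*
$$\log|\Omega|\ge\frac{d^3-d}{24\rho}-2\|X\|^2.$$

*Proof.* By (6), we may take $X$ diagonal. Put $x_i=(2i-d-1)/(4\rho)$, and evaluate $F$ at $A=B^{-1}=\operatorname{diag}(e^{x_i})$ and $C=I$. Since $\phi(u)\ge u_+$,
$$\min F\le2\|X\|^2-\sum_{i>j}(x_i-x_j)+2\rho\sum_ix_i^2=2\|X\|^2-\frac{d^3-d}{24\rho}.$$
The claim follows because $F\ge-\log|\Omega|$. □

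Take $d=500$, $\rho=0.1$ and entries with mean square at most one. The eigenvalues of the fitted $\Omega$ then have geometric mean above $e^{206}$. This is a statement about global minimizers. We have not rerun the experiments, and a local method may well stop at a more useful point.

## 6 CONCLUSION

We have found exactly when the penalized strong product likelihood is g-convex. We have also found exact thresholds for uniqueness under balanced weights and under the coupling penalty. For the original estimator on large square matrices, sure and almost sure uniqueness both require $\rho$ of order $d$.

Some questions remain. For equal weights, we do not know the best constant for uniqueness, nor whether $\rho$ must grow with $d_1$ when $d_1\gg d_2$. The constants in Proposition 3 are not explicit. Finally, the penalties in (5) do not shrink with the number of samples, and we have not studied the bias that they introduce.

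---

# Supplementary Material: Proof of Proposition 3

## S1 THE DATASET

Put $\nu=d/10$ and $\ell=\nu/(2\rho)$. Split $\{3,\dots,d\}$ into a set $\mathcal I$ of size $\lfloor9\nu\rfloor$ and its complement $\mathcal J$, which has size $\nu+O(1)$. Define
$$X=\operatorname{diag}\big(\sqrt\nu\,e^{-\ell h_i/2}\big),\qquad h_1=17,\quad h_2=\tfrac{22}3,\quad h_i=0\ \ (i\in\mathcal I),\quad h_i=11\ \ (i\in\mathcal J).$$

**Claim.** *If $\nu$ and $\ell$ are large enough, no minimizer for $X$ has a diagonal $\Omega$.*

We first deduce the proposition. Suppose that $X_k\to X$, and that each $X_k$ has only one optimal precision matrix $\Omega_k$. By (6) and continuity of singular values, we may take $X_k$ diagonal. Then $\Omega_k$ is invariant under conjugation by $D\otimes D$ for every diagonal sign matrix $D$. Its entries $A_{ii'}B_{jj}$ with $i\ne i'$ must therefore vanish, so $A$ is diagonal. Its entries at $((i,j),(i,j'))$ with $j\ne j'$ vanish too. Hence $\Omega_k$ is diagonal, and Lemma 1 contradicts the claim. So a neighborhood of $X$ has the required property.

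To prove the claim, suppose that it fails along a sequence with $\nu,\ell\to\infty$. All limits below are along this sequence.

## S2 REDUCTION TO A PIECEWISE QUADRATIC PROBLEM

Describe a diagonal triple by its entries $e^{\ell a_i},e^{\ell b_i},e^{\ell c_i}$, and write $z_i=(a_i,b_i,c_i)$. Then
$$F=-\ell\nu^2T-\sum_{i,j}\eta_{ij}+\nu\sum_i\left(e^{\ell(a_i+b_i-h_i)}+e^{\ell(c_i-h_i)}\right),\tag{10}$$
$$T=\frac1{\nu^2}\sum_{i,j}\max(a_i+b_j,\,c_j)-\frac1{2\nu}\sum_i\|z_i\|^2,$$
where $\eta_{ij}\in[0,\log2]$ depends only on $z_i$ and $z_j$. Call $z_i$ *admissible* if $a_i+b_i\le h_i$ and $c_i\le h_i$.

Consider the admissible choice with $z_1=z_2=0$, with $z_i=(10,1,9)$ on $\mathcal J$, and with $z_i=(y_i,-y_i,0)$ on $\mathcal I$ for equally spaced $y_i\in[-5,4]$. It has
$$T\to\left(\tfrac{243}2+81+\tfrac{189}2+11\right)-(63+91)=154.$$
Thus $\min F\le-\ell\nu^2(154-o(1))$.

Now take a minimizer with diagonal $\Omega$. Then $A$ and all the matrices $A_{ii}B+C$ are diagonal. If $A$ were scalar, we would have $\Omega=I\otimes\operatorname{diag}(\omega_j)$ and
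$$F\ge\sum_j(X_{jj}^2\omega_j-d\log\omega_j)\ge-d\sum_j\log(d/X_{jj}^2)=-\ell\nu^2(110+o(1)),$$
which is too large. So $A$ is not scalar, and therefore $B$ and $C$ are diagonal.

Divide (7) by $2\rho\ell=\nu$. Each coordinate of $z_i$ is then a number in $[0,10]$ minus the corresponding exponential in (10). If that exponential exceeded $10$, its exponent would be negative because $h_i\ge0$, which is impossible. So the exponentials are at most $10$, and $z_i\in[-10,10]^3$.

By (10), the minimizer has $T\ge154-o(1)$. Subtracting $\ell^{-1}\log10$ from every $b_i$ and $c_i$ makes it admissible, and changes $T$ by $o(1)$.

## S3 THE TWO LARGE GROUPS

In this section we work with that admissible point. We drop the indices $1$ and $2$, and view $\mathcal I$ and $\mathcal J$ as intervals of lengths $9$ and $1$ carrying step functions. This changes $T$ by $O(1/\nu)$.

On $\mathcal I$, put $x=(a-b)/2$. Admissibility gives $a\le x$, $b\le-x$ and $c\le0$, and we have
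$$\tfrac12\|z\|^2=x^2+\tfrac14(a+b)^2+\tfrac12c^2.$$
Label $\mathcal I$ by $y\in[-5,4]$ so that $x$ is nondecreasing in $y$. On $\mathcal J$, put $\delta=c-b$. With $s=37/4$,
$$\max(a_i+b_j,c_j)\le\begin{cases}(x_i-x_j)_+&i,j\in\mathcal I,\\ c_j+(x_i-\delta_j)_+&i\in\mathcal I,\ j\in\mathcal J,\\ a_i-x_j+(x_j-a_i)_+&i\in\mathcal J,\ j\in\mathcal I,\\ a_i+b_j+(s-a_i)_++(\delta_j-s)_+&i,j\in\mathcal J.\end{cases}$$
The first line integrates to $\int(2y+1)x\,dy$. In the middle two lines we use
$$(x-v)_+\le(y+1-v)_++\tfrac14(x-y)^2.$$
Since $\int_{-5}^4y^2\,dy=63$, we obtain
$$T\le63-\int_{\mathcal I}\left[\tfrac12(x-y)^2+\tfrac14(a+b)^2+\tfrac12c^2\right]+\int_{\mathcal J}\left[p_1(a)+p_2(b,c)\right]+o(1),\tag{11}$$
where
$$p_1=10a-\tfrac12a^2+\Lambda(a)+(s-a)_+,\qquad p_2=b+9c-\tfrac12(b^2+c^2)+\Lambda(\delta)+(\delta-s)_+,$$
$$\Lambda(v)=\int_{-5}^4(y+1-v)_+\,dy=\max_{0\le\theta\le9}\left(5\theta-\tfrac12\theta^2-\theta v\right).$$

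We show that $p_1+p_2\le91$ whenever $a+b\le11$, with equality only at $(10,1,9)$.

On the intervals separated by $-4$, $5$ and $s$, the derivative of $p_1$ is successively $-a$, $4$, $9-a$ and $10-a$. Its local maxima are $p_1(9)=199/4$ and $p_1(10)=50$. It is concave for $a\le s$, and so satisfies $p_1\le87/4+4a$ there.

If $\delta\ge s$, then $p_2=10c-s-\frac12(b^2+c^2)<41$. Otherwise, for some $\theta\in[0,9]$,
$$p_2=41-\tfrac12(b-1)^2+\theta(b-4)-\tfrac12(c-9+\theta)^2.$$
For $b\le4$ this is at most $41$, with equality only at $(b,c)=(1,9)$. For $b>4$ we have $a\le11-b<s$, and so
$$p_1+p_2\le\tfrac{87}4+4(11-b)+41-\tfrac12(b-1)^2+9(b-4)=\tfrac{353}4-\tfrac12(b-6)^2<91.$$

Since $T\ge63+91-o(1)$, the first integral in (11) tends to zero. By compactness, $z$ also tends to $(10,1,9)$ in measure on $\mathcal J$. Give each index mass $1/\nu$. Then we have two weak limits, which also hold for the unshifted minimizer:

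- The distribution of the $a_i$ tends to Lebesgue measure on $[-5,4]$ plus a unit mass at $10$.
- The distribution of the $c_i-b_i$ tends to Lebesgue measure on $[-5,4]$ plus a unit mass at $8$.

## S4 THE FIRST TWO INDICES

Return to the minimizer, and vary only $z_1$ and $z_2$ within a bounded set. By the two limits above, $\nu T$ changes by the change in $g(z_1)+g(z_2)$, up to $o(1)$. Here $g=g_1(a)+g_2(b,c)$, with
$$g_1=\int_{-5}^4(a-y)_+\,dy+(a-8)_+-\tfrac12a^2,$$
$$g_2=10b+\int_{-5}^4(c-b-y)_+\,dy+(c-b-10)_+-\tfrac12(b^2+c^2).$$
Replacing $z_1$ or $z_2$ by an admissible value changes the other terms of (10) by $O(\nu)=o(\ell\nu)$. Hence, for $k=1,2$, every limit point of $z_k$ maximizes $g$ subject to $a+b\le h_k$ and $c\le h_k$.

On the intervals separated by $-5$, $4$ and $8$, the derivative of $g_1$ is successively $-a$, $5$, $9-a$ and $10-a$. The function $g_2$ is the larger of the two branches
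$$\max_{0\le\theta\le9}\left[10b-\tfrac12b^2+\theta(5-b)-\tfrac12(c-\theta)^2\right]\qquad\text{and}\qquad10c-\tfrac{11}2-\tfrac12(b^2+c^2).$$

**Index 1.** Measure the loss from the unconstrained maximum $g_1(10)+50$. The admissible point $(\frac{17}2,\frac{17}2,0)$ loses $9/4$. The second branch is at most $89/2$, and the first is at most $91/2$ when $b\le5$. So a maximizer uses the first branch with $b>5$. There $g_2\le50-\frac12(10-b)^2$, with equality exactly when $c=0$.

If $a=8-v$ with $v\ge0$, the loss is at least $2+v+\frac12(1-v)_+^2\ge5/2$. Thus $a>8$, and the loss is $\frac12(10-a)^2+\frac12(10-b)^2$, subject to $a+b\le17$. We conclude that
$$z_1\to\left(\tfrac{17}2,\tfrac{17}2,0\right).$$

**Index 2.** Let $h=22/3$ and $G(b)=\max_{c\le h}g_2(b,c)$. In the first branch, the best $c$ is $\min(\theta,h)$. The best $\theta$ is then $0$ for $b>5$, and $\min(9,h+5-b)$ for $b<5$. In the second branch, the best $c$ is $h$. The difference between the two optimized branches is increasing in $b$, and vanishes at $b=-8/3$. Therefore $G'=-b$ for $b<-8/3$, $G'=1-b$ for $-8/3<b<10/3$, and $G'<5$ almost everywhere for $b>10/3$.

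At a maximizer we have $a+b=h$. Otherwise $a=10$ and $b<-8/3$, where $G'>0$. The derivative of $G(b)+g_1(h-b)$ is positive for $b<-8/3$ and negative for $b>10/3$. In between, it equals
$$-\tfrac53-2b\quad\text{for }b<-\tfrac23,\qquad\qquad-\tfrac23-2b\quad\text{for }b>-\tfrac23.$$
The local maxima are at $b=-5/6$ and $b=-1/3$. They exceed the value at $-2/3$ by $1/36$ and $1/9$ respectively. We conclude that
$$z_2\to\left(\tfrac{23}3,-\tfrac13,\tfrac{22}3\right).$$

## S5 A BETTER, NON-DIAGONAL FIT

Let $t=1/12$, $z_1'=z_1+(t,t,0)$ and $z_2'=z_2-(t,t,0)$. At the limit of $z_1$ we have $\partial_ag=\partial_bg=3/2$, and at the limit of $z_2$ both equal $4/3$. Both moves stay within one quadratic piece of $g$, so
$$g(z_1')+g(z_2')-g(z_1)-g(z_2)\to3t-\tfrac83t-2t^2=\tfrac1{72}.\tag{12}$$
The point $z_1'$ is not admissible, so diagonal matrices cannot realize this gain. We realize it with non-diagonal ones.

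Let
$$E=\begin{pmatrix}\cosh\ell t&\sinh\ell t\\ \sinh\ell t&\cosh\ell t\end{pmatrix},\qquad Z=\operatorname{diag}(e^{\ell v_1},e^{\ell v_2}).$$
The matrix $Z^{1/2}EZ^{1/2}$ has determinant $|Z|$ and trace $\cosh(\ell t)\operatorname{tr}Z$. Up to factors of $4$, its eigenvalues are therefore
$$e^{\ell(\max(v_1,v_2)+t)}\qquad\text{and}\qquad e^{\ell(\min(v_1,v_2)-t)}.$$

On the first two coordinates, replace $B$ by $B'=B^{1/2}EB^{1/2}$, and keep $C$. By Section S4, eventually
$$b_1>b_2,\qquad b_1-c_1>b_2-c_2,\qquad b_1-h_1<b_2-h_2.$$
So on this block, up to factors of $4$, the eigenvalues are as follows.

| Matrix | First eigenvalue | Second eigenvalue |
|---|---|---|
| $B'$ | $e^{\ell(b_1+t)}$ | $e^{\ell(b_2-t)}$ |
| $C^{-1}B'$ | $e^{\ell(b_1-c_1+t)}$ | $e^{\ell(b_2-c_2-t)}$ |
| $XB'X^T$ | $\nu e^{\ell(b_1-h_1-t)}$ | $\nu e^{\ell(b_2-h_2+t)}$ |

On the same block, let $A'$ have the eigenvectors of $XB'X^T$, with eigenvalues $e^{\ell(a_1+t)}$ and $e^{\ell(a_2-t)}$ in that order. Leave all other coordinates unchanged. The shifts cancel in $\operatorname{tr}[A'XB'X^T]$, so the trace term changes by $O(\nu)$.

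With $C$ fixed, the log determinant and the penalty depend only on the spectra of $A'$, $B'$ and $C^{-1}B'$. Compare them with their values at the diagonal triple given by $z_1'$ and $z_2'$. Since $\phi$ is $1$-Lipschitz, the log determinants differ by $O(d)$. The penalties differ by $O(\rho\ell)=O(\nu)$. By (10) and (12),
$$F(A',B',C)-F(A,B,C)=-\ell\nu\left(\tfrac1{72}+o(1)\right)<0.$$
This contradicts minimality, which proves the claim and Proposition 3. □
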